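# OPTIMAL PROBABILITIES OR OPTIMAL DECISIONS: AN EXACT TRADE-OFF FOR CONVEXLY REGULARIZED LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Classifiers are commonly obtained by fitting conditional class probabilities (CCPs) with the cross-entropy (CE) loss and thresholding them, possibly after reweighting the classes. Kernel logistic regression (KLR) attains the minimax rate for the CE loss, but the classification rate derived from it is suboptimal when small probabilities are frequent. We show that this gap is real and is not specific to kernels. For every nested family of convex sets of score functions, there is a distribution on which no CE minimizer is optimal for both losses, even if an oracle selects the set. For two classes and Hölder CCPs, we determine exactly which pairs of convergence exponents such methods can attain. Gaussian KLR attains all of these pairs, including one with the minimax classification exponent. We prove this through a locality theorem for Gaussian kernel machines that holds for arbitrary inputs. Finally, a simple combination of two KLR fits is optimal for both losses.

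## 1 INTRODUCTION

A fitted classifier reports probabilities and makes decisions. The two purposes are closely tied in long-tailed learning, label shift adaptation and transfer learning, where decisions on the target domain are read off from reweighted CCP estimates. The usual practice is to minimize a regularized CE loss, select the regularization by validation CE, and expect good probabilities to give good decisions.

The first half of this practice is well understood. Suppose that the CCP on $[0,1]^d$ is $\alpha$-Hölder and satisfies the small value bound of Bos & Schmidt-Hieber (2022) with exponent $\beta\in[0,1]$. Wen, Betken & Hang (2025) proved that a truncated Gaussian KLR attains the minimax CE exponent
$$a^*:=\frac{(1+\beta)\alpha}{(1+\beta)\alpha+d}.$$
They pass to the classification loss by a calibration inequality (Zhang, 2004; Bartlett et al., 2006), which gives the exponent $a^*/2$. For every $\beta<1$, this falls short of the minimax exponent $\alpha/(2\alpha+d)$. The same gap appears for deep networks in Zhang et al. (2024). When $\beta=0$, it is the difference between $\epsilon^{-2-2d/\alpha}$ and $\epsilon^{-2-d/\alpha}$ samples for an excess error $\epsilon$.

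To our knowledge, it has been open whether the gap comes from the analysis or from the method. Friedman (1997) argued that classification favors more smoothing than probability estimation, and Guo et al. (2017) observed that test CE and test error can move in opposite directions. Frongillo & Waggoner (2021) showed that the square root in the calibration inequality is necessary for smooth surrogates, but their statement concerns arbitrary predictors rather than trained ones. The negative results of Long & Servedio (2010) concern misspecified models, and those of Sevetlidis (2026) concern fixed representations. Cai et al. (2007) found a trade-off between global and pointwise risks that binds every estimator.

In this paper, we show that the gap comes from the method, and that its cause is convexity in the scores. CE minimization with a convex regularizer can attain excess CE risk $n^{-a+o(1)}$ together with excess classification risk $n^{-b+o(1)}$ if and only if
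$$a\le a^*,\qquad b\le\frac{\alpha}{2\alpha+d},\qquad \frac{d}{(1+\beta)\alpha}\,a+2b\le1 .$$
The third constraint does not bind general estimators. For $\alpha=d=1$ and $\beta=0$, the minimax rates $n^{-1/2}$ and $n^{-1/3}$ can be attained together. A convex method with the first rate classifies at rate $n^{-1/4}$, and one with the second has CE rate at best $n^{-1/3}$.

Our contributions are the following.

*(i)* We prove the trade-off for every nested family of convex sets of scores. This covers KLR with any kernel, $\ell_1$ and total variation penalties, and two-layer ReLU networks of unrestricted width with weight decay. One distribution defeats the entire regularization path.

*(ii)* We prove that the prediction of a Gaussian kernel machine depends, up to a negligible error, only on the data within polylogarithmically many bandwidths. No condition on the inputs is needed.

*(iii)* We deduce a local oracle inequality and show that Gaussian KLR attains every point of the trade-off. In particular, it can be tuned to the minimax classification rate without any small value bound.

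*(iv)* We combine two KLR fits into one CCP estimator that is optimal for both losses up to logarithmic factors.

## 2 COMPLEX CLASSIFICATION SCENARIOS

**Notations.** Let $\sigma(v):=1/(1+e^{-v})$ and $\operatorname{logit}:=\sigma^{-1}$. We write $\mathrm{kl}(a,b)$ for the Kullback–Leibler divergence between Bernoulli laws and use
$$2(a-b)^2\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)},\qquad \mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2\ge b/2-a. \tag{1}$$
The uniform distribution on a finite set $S$ is $U_S$. The constants $c,C$, the constants in $\lesssim$ and $\asymp$, and the meaning of "$n$ large" depend only on $d$, the threshold $\theta$ below, the parameters of Assumption 3.1, and the number $K$ where it occurs. They never depend on a kernel or regularizer.

**Standard Classification Scenario.** We observe $n$ i.i.d. pairs $(X_i,Y_i)$ from $P$ on $\mathcal X\times\{0,1\}$, where $\mathcal X:=[0,1]^d$. Let $\mu:=P_X$, $\eta(x):=p(1|x)$ and $\underline\eta:=\eta\wedge(1-\eta)$. For a CCP estimator $\widehat\eta$ and a fixed threshold $\theta\in(0,1)$, define
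$$\mathcal E_{\rm CE}(\widehat\eta):=\int\mathrm{kl}(\eta,\widehat\eta)\,d\mu,\qquad 
\mathcal E_{\rm class}(\widehat\eta):=\int|\eta-\theta|\,\big|\mathbf 1\{\widehat\eta>\theta\}-\mathbf 1\{\eta>\theta\}\big|\,d\mu .$$
The first is the excess CE risk. For $\theta=1/2$, the second is half the excess classification risk.

**Complex Classification Scenarios.** In the scenarios of Wen et al. (2025), the target distribution $Q$ satisfies $q(x|y)=p(x|y)$. One predicts with $\widehat q(y|x)\propto w(y)\widehat p(y|x)$, where $w(y):=q(y)/p(y)$. To isolate the role of the CCP estimator, we take $w$ as known and put $\theta:=w(0)/(w(0)+w(1))$.

The excess classification risk on $Q$ then equals $(w(0)+w(1))\,\mathcal E_{\rm class}(\widehat\eta)$. With $\phi(a,b):=a\log(a/b)-a+b\ge0$, the excess CE risk on $Q$ equals
$$\int\min_{s>0}\sum_y w(y)\,\phi\big(p(y|x),s\,\widehat p(y|x)\big)\,d\mu(x),$$
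which lies between $\min_yw(y)$ and $\max_yw(y)$ times $\mathcal E_{\rm CE}(\widehat\eta)$. The results below therefore apply to the reweighted predictor on $Q$.

Our lower bounds also allow the best logit adjustment of a score function $f$, chosen with knowledge of $P$. We write
$$\mathcal E^\circ_{\rm class}(f):=\inf_{v\in\mathbb R}\mathcal E_{\rm class}\big(\sigma\circ(f+v)\big).$$

## 3 CONVERGENCE RATES OF CONVEX LOGISTIC REGRESSION FOR THE TWO LOSSES

Let $H_\gamma$ be the RKHS of the Gaussian kernel $k(x,x'):=\exp(-\|x-x'\|^2/\gamma^2)$, and let
$$\mathcal R_D(\widehat\eta):=-\frac1n\sum_{i=1}^n\Big(Y_i\log\widehat\eta(X_i)+(1-Y_i)\log\big(1-\widehat\eta(X_i)\big)\Big).$$
Write $\sigma_t$ for $\sigma$ clipped to $[t,1-t]$. Gaussian KLR is given by
$$\widehat f\in\operatorname*{arg\,min}_{f\in H_\gamma}\ \mathcal R_D(\sigma_t\circ f)+\lambda\|f\|^2,\qquad \widehat\eta:=\sigma_t\circ\widehat f. \tag{2}$$
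The case $t=0$ is ordinary KLR, and $t>0$ gives the estimator of Wen et al. (2025).

More generally, a *convex path* is a family $\mathfrak F$ of convex sets of measurable functions $\mathcal X\to\mathbb R$ that is totally ordered by inclusion. It may depend on $n$, but not on the data. A *fit on the path* is any minimizer of $\mathcal R_D(\sigma\circ f)$ over some $\mathcal F\in\mathfrak F$.

If $\Omega$ is convex, a minimizer $\widehat f$ of $\mathcal R_D(\sigma\circ f)+\lambda\Omega(f)$ minimizes $\mathcal R_D$ over $\{\Omega\le\Omega(\widehat f)\}$. The solutions for all $\lambda$ therefore lie on one convex path. Examples include every RKHS norm and the weight decay cost of two-layer ReLU networks of unrestricted width (see Bach, 2017). Nested linear sieves and multiples of the symmetric convex hull of a base class also form convex paths.

**Assumption 3.1.** *Let $\alpha\in(0,1]$, $\beta\in[0,1]$ and $\kappa\ge0$. The class $\mathcal P$ consists of all $P$ with the following properties.*

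(i) *[Hölder Smoothness] $|\eta(x)-\eta(x')|\le c_\alpha\|x-x'\|^\alpha$ for all $x,x'\in\mathcal X$.*

(ii) *[Small Value Bound] $\mu(\underline\eta\le v)\le c_\beta v^\beta$ for all $v>0$.*

(iii) *[Margin] $\mu(|\eta-\theta|\le v)\le c_\kappa v^\kappa$ for all $v>0$.*

*The constants $c_\alpha,c_\beta,c_\kappa$ are fixed and exceed a sufficiently large number depending on $\theta$ and $\kappa$.*

Conditions (i) and (ii) are those of Wen et al. (2025). Condition (iii) is void for $\kappa=0$, the case described in the introduction. There is no further restriction on $\mu$. Put
$$b^*:=\frac{(1+\kappa)\alpha}{(2+\kappa)\alpha+d},\qquad V(h):=(nh^d)^{-\frac{1+\kappa}{2+\kappa}},\qquad \Lambda_n:=\log^{5d+2}n .$$
Here $b^*$ is the classification exponent of Audibert & Tsybakov (2007) for marginals without a lower density bound.

### 3.1 KERNEL LOGISTIC REGRESSION

For $n^{-1/d}\le h\le1/\log n$, let $\widehat\eta_h$ be the estimator in Eq. (2) with
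$$t=0,\qquad\lambda=1/n,\qquad\gamma=h/(10\log n)^{3/2}. \tag{3}$$

**Theorem 3.2** (Upper Bound). *Let $\kappa\le\beta$. For $n$ large and every $P\in\mathcal P$,*
$$\mathbb E\,\mathcal E_{\rm CE}(\widehat\eta_h)\lesssim\Lambda_n\Big(h^{(1+\beta)\alpha}+\frac1{nh^d}\Big),\qquad 
\mathbb E\,\mathcal E_{\rm class}(\widehat\eta_h)\lesssim\Lambda_n\Big(h^{(1+\kappa)\alpha}+V(h)\Big).$$

The two bounds are balanced at different resolutions,
$$h_1:=n^{-1/((1+\beta)\alpha+d)}\ \le\ h_2:=n^{-1/((2+\kappa)\alpha+d)} .$$
At $h_1$ we recover the known CE exponent $a^*$. At $h_2$ we obtain the classification exponent $b^*$, which the calibration inequality misses whenever $h_1<h_2$.

### 3.2 ARBITRARY CONVEX REGULARIZATION

Call $h\in(0,1)$ *admissible* if
$$\frac1{nh^d}\le h^{(1+\beta)\alpha}\le\frac{V(h)}{\log^{d+2}n}. \tag{4}$$
In particular, $h_1$ is admissible for $n$ large.

**Theorem 3.3** (Lower Bound). *Let $n$ be large, $h$ be admissible and $\mathfrak F$ be any convex path. There is a $P\in\mathcal P$ such that, with probability at least $1-1/n$, every fit $\widehat f$ on the path satisfies*
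$$\mathcal E_{\rm CE}(\sigma\circ\widehat f)\ge c\,h^{(1+\beta)\alpha}\qquad\text{or}\qquad\mathcal E^\circ_{\rm class}(\widehat f)\ge c\,V(h).$$

The conclusion holds for all fits at once, so no rule for selecting the regularization strength avoids it. In practice the Gaussian bandwidth is tuned as well, and balls of different Gaussian RKHSs need not be nested. The next theorem covers this case, together with truncation.

**Theorem 3.4** (Lower Bound). *Fix $K\ge1$. Let $n$ be large and $h$ be admissible. There is a $P\in\mathcal P$ such that, with probability at least $1-1/n$, for all $\gamma>0$, $\lambda\ge n^{-K}$ and $t\in[0,K/n]$, every solution of Eq. (2) satisfies*
$$\mathcal E_{\rm CE}(\widehat\eta)\ge\frac{c\,h^{(1+\beta)\alpha}}{\log n}\qquad\text{or}\qquad\mathcal E^\circ_{\rm class}(\widehat f)\ge\frac{c\,V(h)}{\log^dn}.$$

For $\kappa=0$ we have $V(h_1)=n^{-a^*/2}$. Taking $h=n^\xi h_1$ with small $\xi>0$ shows that every such tuning with the optimal CE exponent has classification exponent at most $a^*/2$. The exponent in Eq. (86) of Wen et al. (2025) is therefore sharp for their estimator.

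### 3.3 THE EXACT TRADE-OFF

A *convex procedure* specifies a convex path for each $n$ and returns $\sigma\circ\widehat f$ for a fit $\widehat f$ on it. The choice of the fit may depend on the data and even on $P$. A procedure *attains* $(a,b)\in(0,\infty)^2$ if
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_{\rm CE}\le n^{-a+o(1)}\qquad\text{and}\qquad\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_{\rm class}\le n^{-b+o(1)} .$$

**Theorem 3.5** (Exact Trade-off). *Let $\kappa\le\beta$. No estimator based on the data alone attains $a>a^*$ or $b>b^*$. A pair with $a\le a^*$ and $b\le b^*$ is attained by a convex procedure if and only if*
$$\frac{d}{(1+\beta)\alpha}\,a+\frac{2+\kappa}{1+\kappa}\,b\le1. \tag{5}$$
*Every such pair is attained by Gaussian KLR with deterministic parameters.*

The corner $(a^*,b^*)$ violates Eq. (5) unless $\beta=1$ and $\kappa=0$. It can nevertheless be reached by an estimator that uses the fine fit away from the threshold and the coarse fit near it. Let $\Delta:=n^{b^*-a^*}$ and $I:=[\theta-\Delta,\theta+\Delta]$, and let $\Pi_I$ be the projection onto $I$. Define
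$$\widetilde\eta(x):=\begin{cases}\Pi_I\,\widehat\eta_{h_2}(x),&\text{if }\widehat\eta_{h_1}(x)\in I,\\ \widehat\eta_{h_1}(x),&\text{otherwise.}\end{cases} \tag{6}$$

**Theorem 3.6** (Upper Bound). *Let $\kappa\le\beta$. For $n$ large and every $P\in\mathcal P$,*
$$\mathbb E\,\mathcal E_{\rm CE}(\widetilde\eta)\lesssim\Lambda_nn^{-a^*},\qquad\mathbb E\,\mathcal E_{\rm class}(\widetilde\eta)\lesssim\Lambda_nn^{-b^*}.$$

## 4 ERROR ANALYSIS

### 4.1 REDUCING THE GLOBAL FIT TO LOCAL FITS

The CE approximation error is concentrated where $\eta$ is close to $0$ or $1$. A global oracle inequality cannot exclude that this error spreads to the decision boundary. The following deterministic theorem excludes it.

**Theorem 4.1** (Locality). *Let $x_1,\dots,x_n\in\mathbb R^d$, let $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ be convex and $1$-Lipschitz, and let $\lambda,\gamma>0$. For $J\subset[n]$, define*
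$$f_J:=\operatorname*{arg\,min}_{f\in H_\gamma}\ \frac1n\sum_{i\in J}\psi_i(f(x_i))+\lambda\|f\|^2 .$$
*If $R\ge1$ and $J$ contains every $i$ with $\|x_i-x\|\le R\gamma$, then*
$$|f_{[n]}(x)-f_J(x)|\le C_d\,\lambda^{-1}\exp(-R^{2/3}/5).$$

Equivalent kernel results (Silverman, 1984) give locality under regularity conditions on the design, while localized SVMs (Meister & Steinwart, 2016) impose it by splitting the data. Theorem 4.1 needs neither, and it also covers the hinge and pinball losses. Its proof borrows the weighted energy method of Combes & Thomas (1973) and the Gaussian wave packets of phase space analysis (Folland, 1989).

### 4.2 BOUNDING THE LOCAL EXCESS CE RISK

For $U\subset\mathcal X$, let $U^+$ be the set of points of $\mathcal X$ within distance $2\sqrt d\,h$ of $U$.

**Theorem 4.2** (Local oracle inequality). *Let Assumption 3.1 (i) hold and $n$ be large. For every measurable $U\subset\mathcal X$,*
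$$\mathbb E\int_U\mathrm{kl}(\eta,\widehat\eta_h)\,d\mu\lesssim\int_{U^+}\frac{h^{2\alpha}}{\underline\eta+h^\alpha}\,d\mu+\frac{\Lambda_n}{nh^d}. \tag{7}$$

Near the decision boundary, the integrand on the right is of order $h^{2\alpha}$, whatever $\eta$ does elsewhere.

### 4.3 BOUNDING THE CLASSIFICATION ERROR FROM BELOW

Near zero, a Hölder CCP of size $h^\alpha$ can change by a constant factor over a distance $h$. Its score then oscillates with constant amplitude around a large negative level. Near one, the same happens around a large positive level. A convex set that contains both scores contains their average, which oscillates with constant amplitude around zero. The set can therefore follow the label noise at the decision boundary. This is reminiscent of the convex hull principle for linear estimators (Donoho et al., 1990), although our estimators are not linear.

Fix an admissible $h$ and some $h'\in[h,h\log n]$. Put
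$$z:=\operatorname{logit}\theta,\quad A:=|z|+4,\quad\delta:=h^\alpha,\quad\varepsilon:=\delta^{1+\beta},\quad\ell:=A+\log(1/\delta).$$
Consider the six blocks $[\frac{2j}{11},\frac{2j+1}{11}]\times[0,\frac1{11}]^{d-1}$, $j=0,\dots,5$. Let $S$ be the union of regular grids of spacing $h$ in three of them. Let $T_+,T_-,T_0$ be regular grids of spacing $h'$ in the other three, each with $N\asymp h'^{-d}$ points. Put $T:=T_+\cup T_-\cup T_0$ and $u:=(N/n)^{1/(2+\kappa)}$.

A *task on $(S,T)$* consists of a sign $\chi$, signs $s\in\{\pm1\}^S$, and probability measures $\pi$ on $S$ and $\nu$ on $T$. A function $f$ *solves* it if
$$\int|f-\chi\ell-As|\,d\pi<1\qquad\text{and}\qquad\int|f|\,d\nu<\ell. \tag{8}$$
To each task we associate the distribution
$$\eta:=\begin{cases}\sigma(\chi\ell+As)&\text{on }S,\\ \theta\pm u&\text{on }T_\pm,\\ \sigma(z+1)&\text{on }T_0,\end{cases}\qquad 
\mu:=\frac{\delta^\beta}8(\pi+U_S)+\varepsilon\nu+\frac{u^\kappa}8(U_{T_+}+U_{T_-})+m_0U_{T_0}, \tag{9}$$
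where $m_0$ makes the total mass one.

A set $\mathcal F$ is *flexible* if, for all $s'\in\{\pm1\}^T$ and all probability measures $\pi'$ on $T$ and $\nu'$ on $S$, some $g\in\mathcal F$ satisfies
$$\int|g-As'|\,d\pi'\le1\qquad\text{and}\qquad\int|g|\,d\nu'\le\ell. \tag{10}$$

**Proposition 4.3.** *Fix $K\ge1$ and let $n$ be large. For every task, Eq. (9) defines a $P\in\mathcal P$ with the following properties.*

*(a) Every $f$ with $\mathcal E_{\rm CE}(\sigma\circ f)\le c_1\varepsilon$ solves the task, where $c_1\in(0,1)$ is a constant.*

*(b) With probability at least $1-1/n$, the following holds for all flexible convex sets $\mathcal F$ and all $t\in[0,K/n]$. If $\widehat f$ minimizes $\mathcal R_D(\sigma_t\circ f)$ over $\mathcal F$ and $\mathcal E_{\rm CE}(\sigma_t\circ\widehat f)\le\varepsilon$, then $\mathcal E^\circ_{\rm class}(\widehat f)\gtrsim u^{1+\kappa}$.*

## 5 CONCLUSION AND FUTURE WORK

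Convexly regularized CE minimization can be tuned for optimal probabilities or for optimal decisions. When small probabilities are frequent, it cannot be tuned for both. Eq. (5) gives the exact exchange rate, and no convex regularizer improves on the Gaussian kernel in this respect. Letting the resolution depend on the estimated probability, as in Eq. (6), removes the conflict.

Our theorems concern two classes and a known class probability ratio, and the matching upper bounds require $\kappa\le\beta$. The lower bounds do not cover deep networks of fixed size, early stopping, or probabilities that are recalibrated after training. We leave these cases open.

## A DISCUSSION ON THE MARGINAL DISTRIBUTION

The marginal in Eq. (9) is discrete. Atoms are necessary at the generality of Theorem 3.3. Indeed, the measurable functions bounded by $\log n$ form a convex set. If $\mu$ has no atoms, any of them becomes an empirical minimizer after a change at the sample points that affects neither risk.

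For KLR with a continuous kernel and finitely many values $\lambda>0$, the marginal can be given a density. Spread each atom over a small cube on which $\eta$ is kept constant. This at most doubles the Hölder constant. There are finitely many discrete data sets, and by strong convexity the KLR solution depends continuously on the inputs in the supremum norm. Small enough cubes therefore preserve the CE lower bound up to a factor $1/2$, as well as the strict inequalities in the last step of the proof of Proposition 4.3.

## B PROOFS

### B.1 PROOFS RELATED TO SECTION 4

#### B.1.1 Proofs Related to Section 4.1

*Proof of Theorem 4.1.* By translation and scaling, we may take $x=0$ and $\gamma=1$. The optimality condition gives $f_J=\sum_{i\in J}a_i^Jk(x_i,\cdot)$ with $-2\lambda na_i^J\in\partial\psi_i(f_J(x_i))$. Hence $v:=f_{[n]}-f_J=\sum_i\rho_ik(x_i,\cdot)$ with $\sum_i|\rho_i|\le1/\lambda$. In particular, $|v|\le1/\lambda$.

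Monotonicity of $\partial\psi_i$ gives $\rho_iv(x_i)\le0$ for $i\in J$. The remaining points satisfy $\|x_i\|>R$. Thus, for $\tau\in(0,1]$,
$$\sum_ie^{-\tau\|x_i\|^2}\rho_iv(x_i)\le\lambda^{-2}e^{-\tau R^2}. \tag{11}$$

We show that the left side is almost a positive quadratic form. For $\omega,\xi\in\mathbb R^d$, let
$$\varphi_{\omega,\xi}(x):=e^{-\|x-\omega\|^2+\mathrm i\xi\cdot x},\qquad W(\omega,\xi):=e^{-\tau\|\omega\|^2-(2-\tau)\|\xi\|^2/4}.$$
Then
$$e^{-\tau\|x\|^2}k(x,x')=\pi^{-d}\iint W\,e^{\mathrm i\tau\omega\cdot\xi}\,\varphi_{\omega,\xi}(x)\overline{\varphi_{\omega,\xi}(x')}\,d\omega\,d\xi. \tag{12}$$
It suffices to check this for $d=1$. Integration over $\xi$ gives the factor $\sqrt{4\pi/(2-\tau)}$ and leaves the exponent
$$-\tau\omega^2-\frac{(x-x'+\tau\omega)^2}{2-\tau}-(x-\omega)^2-(x'-\omega)^2
=-\frac{(2\omega-(1-\tau)x-x')^2}{2-\tau}-\tau x^2-(x-x')^2 .$$
Integration over $\omega$ gives the factor $\sqrt{\pi(2-\tau)/4}$, which proves Eq. (12).

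Put $G(\omega,\xi):=\sum_i\rho_i\varphi_{\omega,\xi}(x_i)$, so that $|G|\le1/\lambda$. By Eq. (12), the left side of Eq. (11) equals $\pi^{-d}\iint W\cos(\tau\omega\cdot\xi)|G|^2$. The cosine is at least $1/2$ outside the set $B:=\{\tau\|\omega\|\|\xi\|>1\}$. On $B$,
$$-\log W\ge\tau\|\omega\|^2+\|\xi\|^2/4\ge\sqrt\tau\,\|\omega\|\|\xi\|>\tau^{-1/2}.$$
Since $\iint\sqrt W\le C_d\tau^{-d/2}$, we have $\iint_BW\le C_d\tau^{-d/2}e^{-\tau^{-1/2}/2}$. Using $\cos(\tau\omega\cdot\xi)\ge\frac12-\frac32\mathbf 1_B$, we obtain
$$\iint W|G|^2\le C_d\lambda^{-2}\Big(e^{-\tau R^2}+\tau^{-d/2}e^{-\tau^{-1/2}/2}\Big). \tag{13}$$

Finally, let $W_0:=e^{-\|\omega\|^2-\|\xi\|^2/2}\le W$. Gaussian integration gives $\iint W_0\,\varphi_{\omega,\xi}(x)=\pi^de^{-\|x\|^2}$, so $v(0)=\pi^{-d}\iint W_0G$. By the Cauchy–Schwarz inequality, $v(0)^2\le C_d\iint W|G|^2$. Taking $\tau=R^{-4/3}$ in Eq. (13) yields $v(0)^2\le C_d\lambda^{-2}R^{2d/3}e^{-R^{2/3}/2}$, which implies the claim. $\square$

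#### B.1.2 Proofs Related to Section 4.2

We use the following bound (van der Vaart & van Zanten, 2009, Lemma 4.5). On a cube of side $\gamma$, the unit ball of $H_\gamma$ has an $r$-net in the supremum norm whose log-cardinality is at most $C_d\log^{d+1}(1/r)$, for every $r<1/2$. The exponential moment argument below is of a standard type (see Grünwald & Mehta, 2020).

*Proof of Theorem 4.2.* Put $R:=(10\log n)^{3/2}$, so that $h=R\gamma$. Partition $\mathbb R^d$ into cubes of side $h$ and fix a cube $B$ that meets $U$. Let $B'$ and $B''$ be the concentric cubes of sides $3h$ and $5h$. Let $f_B$ be the solution of Eq. (2), with the parameters in Eq. (3), after the terms with $X_i\notin B'$ are deleted from the sum. Comparison with $f=0$ gives $\|f_B\|^2\le n$.

By Theorem 4.1, $|\widehat f-f_B|\lesssim1/n$ on $B$. The logistic loss is $1$-Lipschitz in the score, so
$$\int_B\mathrm{kl}(\eta,\widehat\eta_h)\,d\mu\le\mathcal K(f_B)+C/n,\qquad\mathcal K(f):=\int_{B'}\mathrm{kl}(\eta,\sigma\circ f)\,d\mu. \tag{14}$$

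*Sample error.* For a fixed bounded $f$, let $M_f:=\sup_{B'}|f|$ and
$$Z_f:=\mathbf 1_{B'}(X)\log\frac{p(Y|X)}{p_f(Y|X)},\qquad p_f(1|x):=\sigma(f(x)).$$
Then $\mathbb EZ_f=\mathcal K(f)$, $Z_f\le1+M_f$ and $\mathbb Ee^{-Z_f}\le1$. With $\vartheta:=1/(3+M_f)$, we have
$$e^{-\vartheta y}-1+\vartheta y\le\tfrac\vartheta2(e^{-y}-1+y)\qquad\text{for }y\le1+M_f .$$
For $y\le0$, this follows by comparing power series. For $y>0$, the left side is at most $\vartheta^2y^2/2$, while $e^{-y}-1+y\ge y^2/(2+y)\ge\vartheta y^2$.

Consequently $\mathbb Ee^{-\vartheta Z_f}\le e^{-\vartheta\mathcal K(f)/2}$. By Markov's inequality,
$$\tfrac n2\mathcal K(f)\le\sum_iZ_{f,i}+(3+M_f)\zeta \tag{15}$$
with probability at least $1-e^{-\zeta}$.

Cover $B'$ by $O(R^d)$ cubes of side $\gamma$. The entropy bound gives a $1/n$-net on $B'$ for $\{\|f\|^2\le n\}$ with log-cardinality $D\lesssim R^d\log^{d+1}n\lesssim\sqrt{\Lambda_n}$. By a union bound, Eq. (15) holds for all elements of the net with $\zeta$ replaced by a random variable $\Xi\ge0$ that satisfies $\mathbb P(\Xi>D+\zeta)\le e^{-\zeta}$.

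Apply this to the element closest to $f_B$, whose supremum is at most $\|f_B\|+1$. We get
$$\tfrac n2\mathcal K(f_B)\le\sum_iZ_{f_B,i}+2+(4+\|f_B\|)\Xi\le\sum_iZ_{f_B,i}+\|f_B\|^2+C(1+\Xi^2).$$
The function $f_B$ minimizes $\sum_iZ_{f,i}+\|f\|^2$. Hence, for every deterministic $f_0\in H_\gamma$,
$$\mathbb E\,\mathcal K(f_B)\le2\mathcal K(f_0)+C(\|f_0\|^2+\Lambda_n)/n. \tag{16}$$

*Approximation error.* Let $\eta_0$ be the value of $\eta$ at a point of $B\cap U$, clipped to $[h^\alpha,1-h^\alpha]$. On $B'\cap\mathcal X$, we have $|\eta-\eta_0|\lesssim h^\alpha$ and $\underline\eta+h^\alpha\lesssim\eta_0(1-\eta_0)$. Take
$$f_0:=\operatorname{logit}(\eta_0)\,(\pi\gamma^2)^{-d/2}\int_{B''}k(x',\cdot)\,dx' .$$
Since $k(x',\cdot)$ has integral $(\pi\gamma^2)^{d/2}$, we have $\|f_0\|^2\lesssim R^d\log^2n\lesssim\Lambda_n$. On $B'$, the Gaussian tail bound gives $|f_0-\operatorname{logit}\eta_0|\lesssim e^{-R^2}\log n\lesssim1/n$. By Eq. (1),
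$$\mathcal K(f_0)\lesssim\int_{B'}\frac{h^{2\alpha}}{\underline\eta+h^\alpha}\,d\mu+\frac1n .$$

Insert this in Eqs. (16) and (14), and sum over the $O(h^{-d})$ cubes that meet $U$. The sets $B'\cap\mathcal X$ lie in $U^+$ and overlap at most $3^d$ times. This proves Eq. (7). $\square$

#### B.1.3 Proofs Related to Section 4.3

*Proof of Proposition 4.3.* Eq. (4) and $h\le h'\le h\log n$ imply
$$n^{-1/2}\le\delta\le n^{-c},\quad u\le n^{-c},\quad N\ge n^c,\quad\ell\asymp\log n,\quad\varepsilon\log^2n\lesssim u^{1+\kappa}. \tag{17}$$
In particular, $m_0\ge1/4$.

*Verification of Assumption 3.1.* Within a block of $S$, distinct points are at least $h$ apart and the values of $\eta$ differ by at most $\delta=h^\alpha$. On each block of $T$, $\eta$ is constant. Different blocks are at least $1/11$ apart. Thus $\eta$ is Hölder with constant $11$ on $S\cup T$. It extends to $\mathcal X$ with the same constant (McShane, 1934), and we clip the extension to $[0,1]$.

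On $S$ we have $\underline\eta\ge e^{-2A}\delta/2$, and $\mu(S)=\delta^\beta/4$. On $T$ we have $\underline\eta\gtrsim1$. This gives (ii). Moreover, $|\eta-\theta|=u$ on $T_+\cup T_-$, whose mass is at most $u^\kappa$, and $|\eta-\theta|\gtrsim1$ on $S\cup T_0$. This gives (iii).

*Proof of (a).* For $x\in S$, put $v_x:=\chi\ell+As_x$. The function $v\mapsto\mathrm{kl}(\eta(x),\sigma(v))$ is convex and has its minimum $0$ at $v_x$. Its second derivative is $\sigma'(v)\gtrsim\delta$ for $|v-v_x|\le1$. Hence
$$\mathrm{kl}(\eta(x),\sigma(v))\gtrsim\delta\,\big(|v-v_x|-1/2\big)_+ . \tag{18}$$
It follows that $\int|f-\chi\ell-As|\,d\pi\le1/2+Cc_1<1$ for small $c_1$. On $T$, we have $\mathrm{kl}(\eta,\sigma(v))\ge c|v|-\log2$. Since $\mu\ge\varepsilon\nu$, this gives $\int|f|\,d\nu\le C<\ell$.

*Proof of (b). Step 1: the sample.* Let $\widehat\mu_x$ be the fraction of observations at $x$, and let $\bar Y_x$ be their mean label. With probability at least $1-1/n$, the following hold.

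1. $\mu(\{x\})/2\le\widehat\mu_x\le2\mu(\{x\})$ for all $x\in S\cup T$.
2. $|\operatorname{logit}\bar Y_x|\le A-2$ for all $x\in T$.
3. At most $n\varepsilon$ observations in $S$ carry the less likely label.
4. Each of the sets $T'_\pm:=\{x\in T_\pm:\pm(\bar Y_x-\theta)\le-u\}$ has at least $cN$ points.

Indeed, the expected count at a point is $\gtrsim nh^d\delta^\beta\ge1/\delta$ on $S$, and at least $u^{-2}/8$ on $T$. Both grow polynomially in $n$. The count in item 3 has mean at most $n\varepsilon/4$, and $n\varepsilon\ge h^{-d}$. Chernoff's inequality and a union bound give items 1–3.

For item 4, note that $\varepsilon\nu$ puts mass above $u^\kappa/(8N)$ on at most $8N\varepsilon/u^\kappa\le N/2$ points. Under item 1, every other point of $T_\pm$ carries between $u^{-2}/16$ and $u^{-2}/2$ observations. Conditionally on the inputs, the Berry–Esseen theorem shows that each such point belongs to $T'_\pm$ with probability bounded below by a positive constant. These events are conditionally independent, so Hoeffding's inequality gives item 4.

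*Step 2: the residuals on $S$.* Assume items 1–4, and let $\mathcal F$, $t$ and $\widehat f$ be as in (b). Put
$$\widehat\eta_x:=\sigma_t(\widehat f(x)),\qquad r_x:=\widehat\mu_x(\bar Y_x-\widehat\eta_x).$$
In this step we may assume $\chi=-1$, by exchanging the labels. Then $\eta\le\delta$ on $S$, and Eq. (1) gives $\sum_S\widehat\mu_x\widehat\eta_x\le4(\varepsilon+\varepsilon/4)=5\varepsilon$.

Let $\mathsf H$ be the binary entropy. Its concavity gives
$$r_x\operatorname{logit}\widehat\eta_x\le\widehat\mu_x\big(\mathsf H(\widehat\eta_x)-\mathsf H(\bar Y_x)\big)\le\widehat\mu_x\mathsf H(\widehat\eta_x).$$
Comparison with the cross-entropy against $\sigma(-\ell)$ gives $\mathsf H(a)\le\ell a+e^{-\ell}$. Together with item 3, we obtain
$$\sum_{x\in S}|r_x|\le6\varepsilon,\qquad\sum_{x\in S}\big(r_x\operatorname{logit}\widehat\eta_x\big)_+\le6\varepsilon\ell. \tag{19}$$

*Step 3: the residuals on $T$.* Let $T^\circ:=\{x\in T:t<\sigma(\widehat f(x))<1-t\}$. Choose $g\in\mathcal F$ as in Eq. (10), with $s'=\operatorname{sign}r$, with $\pi'$ proportional to $|r|$ on $T^\circ$, and with $\nu'$ proportional to $|r|$ on $S$. Where $r$ vanishes, the choices are arbitrary.

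Since $\mathcal F$ is convex, the right derivative of the empirical risk at $\widehat f$ in the direction $g-\widehat f$ is nonnegative. The contribution of $x$ to this derivative is
$$D_x=-r_x\big(g(x)-\operatorname{logit}\widehat\eta_x\big),$$
except that it may instead be zero when $\widehat\eta_x\in\{t,1-t\}$.

On $S$, Eqs. (10) and (19) give $\sum_SD_x\le12\varepsilon\ell$. On $T\setminus T^\circ$, the clipped value can only move toward $\bar Y_x$, so $D_x\le0$. On $T^\circ$, monotonicity of the logit and item 2 give
$$r_x\operatorname{logit}\widehat\eta_x\le r_x\operatorname{logit}\bar Y_x\le(A-2)|r_x|,$$
while Eq. (10) gives $\sum_{T^\circ}r_xg(x)\ge(A-1)\sum_{T^\circ}|r_x|$. Adding the contributions, we find $\sum_{T^\circ}|r_x|\le12\varepsilon\ell$.

On $T\setminus T^\circ$ we have $\mathrm{kl}(\eta,\widehat\eta)\gtrsim1$, so this set has mass $\lesssim\varepsilon$. By item 1 and Eq. (17),
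$$\sum_{x\in T}|r_x|\lesssim\varepsilon\log n\lesssim u^{1+\kappa}/\log n. \tag{20}$$

*Step 4: the classification error.* A point $x\in T'_+$ with $\widehat\eta_x\ge\theta$ has $|r_x|\ge u^{1+\kappa}/(16N)$. By Eq. (20), there are $O(N/\log n)$ such points. The same holds for the points of $T'_-$ with $\widehat\eta_x\le\theta$.

Hence $\widehat f<z$ on at least $cN/2$ points of $T_+$, and $\widehat f>z$ on at least $cN/2$ points of $T_-$. Every shift of $\widehat f$ misclassifies one of these two groups entirely. Each misclassified point costs at least $u^{1+\kappa}/(8N)$, which proves (b). $\square$

### B.2 PROOFS RELATED TO SECTION 3

#### B.2.1 Proofs Related to Section 3.1

*Proof of Theorem 3.2.* Apply Eq. (7) with $U=\mathcal X$ and split the integral according to the dyadic size of $\underline\eta+h^\alpha$. A level $v\ge h^\alpha$ contributes $\lesssim h^{2\alpha}v^{\beta-1}\le h^{(1+\beta)\alpha}$, and there are $O(\log n)$ levels. This proves the CE bound.

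For the classification bound, put $u:=h^\alpha\vee(nh^d)^{-1/(2+\kappa)}$ and $v_0:=(\theta\wedge(1-\theta))/4$. At a misclassified point, Eq. (1) gives $\mathrm{kl}(\eta,\widehat\eta_h)\ge2(\eta-\theta)^2$.

The region $\{|\eta-\theta|\le u\}$ contributes at most $c_\kappa u^{1+\kappa}$. The region $\{|\eta-\theta|>v_0\}$ contributes at most a constant times the CE risk, which is $\lesssim\Lambda_nu^{1+\kappa}$ because $\kappa\le\beta$.

The rest is covered by the $O(\log n)$ sets $U_j:=\{v_j'<|\eta-\theta|\le2v_j'\}$ with $v_j':=2^ju<v_0$ and $j\ge0$. On $U_j^+$, we have $|\eta-\theta|\le2v_j'+Ch^\alpha\le3v_0$. Thus $\underline\eta\ge v_0$ there, and $\mu(U_j^+)\lesssim(v_j')^\kappa$. By Eq. (7) and $\kappa\le1$, the contribution of $U_j$ is at most a constant times
$$\frac1{v_j'}\Big(h^{2\alpha}(v_j')^\kappa+\Lambda_nu^{2+\kappa}\Big)\le u^{1+\kappa}\big(1+2^{-j}\Lambda_n\big).$$
Summing over $j$ proves the claim. $\square$

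#### B.2.2 Proofs Related to Section 3.2

*Proof of Theorem 3.3.* Take $h'=h$. Let $G_1$ and $G_2$ be the unions of the grids in the first three and in the last three blocks. Call $\mathcal F\in\mathfrak F$ *$i$-rich* if it contains a solution of every task on $(G_i,G_{3-i})$.

Richness is inherited by larger sets. Since $\mathfrak F$ is totally ordered, it cannot contain both a set that is only $1$-rich and a set that is only $2$-rich. After renaming, every $1$-rich member is therefore $2$-rich. Put $(S,T):=(G_1,G_2)$.

The tasks on $(S,T)$ form a compact space. For a member $\mathcal F$ that is not $1$-rich, the tasks with no solution in $\mathcal F$ form a nonempty set. This set is closed, because the inequalities in Eq. (8) are strict. As $\mathcal F$ varies, these compact sets are nested, so they have a common element. Fix such a task, or an arbitrary task if all members are $1$-rich. Every member that contains a solution of this one task is then $1$-rich, and hence $2$-rich.

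A $2$-rich convex set is flexible. Indeed, given $s',\pi',\nu'$, take solutions of the tasks $(+1,s',\pi',\nu')$ and $(-1,s',\pi',\nu')$ on $(T,S)$. Their average belongs to the set and satisfies Eq. (10).

Let $P$ be the distribution of the fixed task, and work on the event of Proposition 4.3 (b). Suppose that $\widehat f$ is a minimizer over $\mathcal F\in\mathfrak F$ with $\mathcal E_{\rm CE}(\sigma\circ\widehat f)\le c_1\varepsilon$. By part (a), $\widehat f$ solves the task, so $\mathcal F$ is flexible. Part (b) with $t=0$ gives $\mathcal E^\circ_{\rm class}(\widehat f)\gtrsim u^{1+\kappa}\asymp V(h)$. $\square$

*Proof of Theorem 3.4.* Take $h':=h\lfloor\log n\rfloor$. Consider the task with $\chi=-1$, uniform $\pi$ and $\nu$, and signs $s$ that alternate along the first coordinate. Let $P$ be its distribution, and work on the event of Proposition 4.3 (b).

Suppose that $\mathcal E_{\rm CE}(\widehat\eta)\le c_2\varepsilon/\log n$ for a small constant $c_2$. The solution $\widehat f$ minimizes the empirical risk over the ball $\mathcal F:=\{f\in H_\gamma:\|f\|\le\|\widehat f\|\}$. Since $u^{1+\kappa}\gtrsim V(h)/\log^dn$, it suffices to show that this ball is flexible.

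Call $x\in S$ *good* if $|\widehat f(x)+\ell-As_x|\le1$. As $t=o(\delta)$, Eq. (18) gives $\mathrm{kl}(\eta,\widehat\eta)\gtrsim\delta$ at every other point of $S$. The fraction of points that are not good is thus at most $Cc_2/\log n$.

Put $m:=\lceil K\log n\rceil$. The set $S$ contains at least $|S|/(2m+2)$ disjoint runs of $m+1$ consecutive points along the first coordinate. For small $c_2$, one of these runs consists of good points. The $m$-th finite difference of $\widehat f$ on this run has modulus at least $2^m(A-1)\ge2^m$.

On the other hand, $\|\partial_1^mk(x,\cdot)\|^2=\gamma^{-2m}(2m)!/m!$, and comparison with $f=0$ gives $\|\widehat f\|\le n^{K/2}\le2^m$. The modulus of the finite difference is therefore at most
$$h^m\|\partial_1^m\widehat f\|_\infty\le2^m\big(h\sqrt{2m}/\gamma\big)^m .$$
It follows that $\gamma\le h\sqrt{2m}=o(h')$.

The kernel matrix of any $h'$-separated set then has off-diagonal row sums $o(1)$, and hence operator norm at most $2$. For $s'\in\{\pm1\}^T$, the function $g:=A\sum_{x\in T}s'_xk(x,\cdot)$ consequently satisfies
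$$|g-As'|\le1\ \text{ on }T,\qquad|g|\le1\ \text{ on }S,\qquad\|g\|^2\le6A^2N .$$
Split $S$ into $\lfloor\log n\rfloor^d$ subgrids of spacing $h'$. One of them contains a set $S'$ of $\gtrsim N$ good points. Hence
$$\|\widehat f\|^2\ge\tfrac12\sum_{x\in S'}\widehat f(x)^2\gtrsim N(\ell-A-1)^2 .$$
For $n$ large, this exceeds $6A^2N$. Thus $g\in\mathcal F$, and $\mathcal F$ is flexible. $\square$

#### B.2.3 Proofs Related to Section 3.3

*Proof of Theorem 3.5.* The bounds $a\le a^*$ and $b\le b^*$ are essentially those of Wen et al. (2025) and Audibert & Tsybakov (2007). For our class, they follow from Assouad's lemma (Tsybakov, 2009, Theorem 2.12). Take a grid of spacing $h$ in one block and put $\delta:=h^\alpha$. All mass not assigned to the grid is placed at a point of another block, where $\eta=\sigma(z+1)$.

For the CE loss, take $h=h_1$, spread mass $\delta^\beta/2$ uniformly over the grid, and let $\eta\in\{\delta,2\delta\}$ there. For the classification loss, take $h=h_2$, mass $\delta^\kappa/2$, and $\eta\in\{\theta-\delta,\theta+\delta\}$. These distributions belong to $\mathcal P$.

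In both cases, changing one value of $\eta$ changes the law of the sample by $O(1)$ in Kullback–Leibler divergence. A wrong guess at one grid point costs $\gtrsim h^d\delta^{1+\beta}$ and $\gtrsim h^d\delta^{1+\kappa}$, respectively. The minimax risks are thus $\gtrsim n^{-a^*}$ and $\gtrsim n^{-b^*}$.

Now let $a\le a^*$ and $b\le b^*$. Write $h_i=n^{-x_i}$ for $i=1,2$, and define
$$x_a:=\frac a{(1+\beta)\alpha}\le x_1,\qquad b(x):=(1-dx)\frac{1+\kappa}{2+\kappa}.$$
Then $b(x_2)=b^*$, and Eq. (5) says that $b\le b(x_a)$.

For $x\in[x_2,x_1]$, Theorem 3.2 with $h=n^{-x}$ shows that KLR attains $\big((1+\beta)\alpha x,\,b(x)\big)$. If Eq. (5) holds, the choice $x=x_a\vee x_2$ therefore attains $(a,b)$.

If Eq. (5) fails, then $b(x_a)<b\le b(x_2)$, so $x_a>x_2$. Choose $x\in(x_2,x_a)$ with $b(x)<b$. The resolution $h=n^{-x}$ is admissible for $n$ large, because $x<x_1$ and $(1+\beta)\alpha x\ge(1+\kappa)\alpha x>b(x)$. By Theorem 3.3, for every convex procedure there is a $P\in\mathcal P$ with
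$$n^{(1+\beta)\alpha x}\,\mathbb E\,\mathcal E_{\rm CE}+n^{b(x)}\,\mathbb E\,\mathcal E_{\rm class}\gtrsim1 .$$
Since $(1+\beta)\alpha x<a$ and $b(x)<b$, the procedure does not attain $(a,b)$. $\square$

*Proof of Theorem 3.6.* Write $\widehat\eta_i:=\widehat\eta_{h_i}$ and $u:=h_2^\alpha$. Then $u^{1+\kappa}=n^{-b^*}$ and $u^{1+\kappa}\Delta=n^{-a^*}$. Since $u^{2+\kappa}=1/(nh_2^d)\le1/(nh_1^d)=n^{-a^*}$, we have $u\le\Delta$. Moreover, $\kappa\le\beta$ implies $b^*<a^*$, so $\Delta\to0$.

*The CE risk.* Only the points with $\widehat\eta_1\in I$ need attention. Let $U:=\{|\eta-\theta|\le2\Delta\}$. Outside $U$, we have $|\eta-\widetilde\eta|\le3|\eta-\widehat\eta_1|$, so Eq. (1) gives $\mathrm{kl}(\eta,\widetilde\eta)\lesssim\mathrm{kl}(\eta,\widehat\eta_1)$.

On $U$, the value $\widetilde\eta$ lies between $\widehat\eta_1$ and $\widehat\eta_2$. By convexity, $\mathrm{kl}(\eta,\widetilde\eta)\le\mathrm{kl}(\eta,\widehat\eta_1)+\mathrm{kl}(\eta,\widehat\eta_2)$. Since $\underline\eta\gtrsim1$ on $U^+$ and $\mu(U^+)\lesssim\Delta^\kappa$, Eq. (7) gives
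$$\mathbb E\int_U\mathrm{kl}(\eta,\widehat\eta_2)\,d\mu\lesssim u^2\Delta^\kappa+\Lambda_nu^{2+\kappa}\lesssim\Lambda_nu^{1+\kappa}\Delta=\Lambda_nn^{-a^*}.$$
Together with Theorem 3.2 for $\widehat\eta_1$, this proves the first bound.

*The classification risk.* Where $\widehat\eta_1\in I$, the estimators $\widetilde\eta$ and $\widehat\eta_2$ make the same decision. At a misclassified point with $\widehat\eta_1\notin I$, we have $|\eta-\widehat\eta_1|\ge|\eta-\theta|+\Delta$, and hence $|\eta-\theta|\le\mathrm{kl}(\eta,\widehat\eta_1)/\Delta$. Therefore
$$\mathcal E_{\rm class}(\widetilde\eta)\le\mathcal E_{\rm class}(\widehat\eta_2)+\mathcal E_{\rm CE}(\widehat\eta_1)/\Delta .$$
By Theorem 3.2, both terms have expectation $\lesssim\Lambda_nn^{-b^*}$. $\square$
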